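# Compact and Metric Cognitive Maps from One-Step Prediction in Linear Softmax Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A useful cognitive map is compact and makes the distance between remote states explicit. It is unclear how predicting transitions between neighbouring states could produce either property. Least-squares theory places task coordinates in the leading principal components, but these hold a vanishing share of the variance in large environments. Here, we analyse a wide two-layer linear network with one-hot inputs and a softmax output, at maximum margin or at the global optimum of cross-entropy with weak weight decay. For any fixed reversible set of lattice moves in a growing star-shaped arena, we prove that a bounded number of principal components holds all but any prescribed fraction of the variance. For three standard move sets in convex arenas with matching mirror symmetries, we determine the limiting geometry: the squared distance between two state codes is a norm of their displacement. In these tasks the network also plans. For all but a vanishing fraction of starts and goals, the action that makes the goal most probable begins a shortest path. With Gaussian motor noise, the distance law extends, with an explicit error bound, to all connected reversible graphs with planar task coordinates.

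## 1 Introduction

Cognitive maps are thought to compress experience into a few dimensions in which an agent can read off the distance and direction to a goal (Tolman, 1948; Behrens et al., 2018). Predictive learning is a leading account of their origin (Recanatesi et al., 2021). Its training signal, however, links only neighbouring states. Why such a signal should produce a global geometry instead of a lookup table is also an open question for sequence models (Noroozizadeh et al., 2025).

Anonymous (2027), our starting point, studies a two-layer linear network that predicts the next state from one-hot codes of state and action. Using the least-squares solutions of Braun et al. (2025), that work proves that the top principal components are the *action-consistent coordinates*, which each action changes by a fixed amount. This identifies the top of the spectrum but does not give compression. Its three-dimensional transfer task has participation ratio 25.95, and the share of variance in the top component vanishes as the task grows (Proposition 3.3).

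Other theories introduce long-range structure through the data or the objective. Karkada et al. (2026) derive Fourier geometry from co-occurrence statistics that depend on distance at all ranges. Choi et al. (2026) assume a low-rank transition law with full support. Hauri et al. (2026) study objectives that target commute-time distances. Ratzon & Barak (2025) train deep linear networks with cross-entropy on the same one-hot task in a corridor. They observe a low-dimensional code only when the prediction horizon grows in proportion to the corridor, in line with Levenstein et al. (2024). Exact theories of cross-entropy give each input a free embedding, and for balanced deterministic labels they yield a simplex, in which all states are equidistant (Zhu et al., 2021; Zhao et al., 2024).

Here, we show that one step suffices in the two-layer network, provided that it is required to predict the right state. We prove three results about its minimum-norm solutions.

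- In large star-shaped lattice arenas, the whole representation is compact and has a continuum limit (Theorem 2.3).
- In symmetric convex arenas with standard moves, the limit is an explicit distance map (Theorem 2.4). This gives its spectrum in a cube and a planning guarantee (Section 3).
- With Gaussian motor noise and planar task coordinates, the distance law holds on connected graphs of any shape (Theorem 2.5).

The mechanism is easiest to see in a corridor. The same "right" input must favour $t+1$ over $t$ everywhere, so its contribution to the logits climbs along the whole corridor. Unopposed, it would send every prediction to the far end. Each state code must therefore suppress every remote state in proportion to its distance, and the cheapest code that does so is a map.

## 2 Theoretical Results

### 2.1 Cognitive maps as minimal solutions of the prediction task

Let $\mathcal S$ be a set of $N$ states and $\mathcal A$ a set of $D_a$ actions. The network is the bias-free linear network of Anonymous (2027). Write $u_s$ and $v_a$ for the state and action columns of its input weights $W_1$, and $w_t$ for the rows of its readout $W_2$. Its hidden activity, logits and weight norm are

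$$h(s,a)=u_s+v_a,\qquad z_t(s,a)=\langle w_t,h(s,a)\rangle,\qquad R=\tfrac12\big(\|W_1\|_F^2+\|W_2\|_F^2\big).$$

We call $u_s$ the *state code*. The matrix $H$ collects $h(s,a)$ over the training samples, and $\pi(t\mid s,a)$ is the softmax output. Averages over states or pairs of states are written $\operatorname{avg}$.

**Assumption 1.** The hidden width is at least $N$, so there is no bottleneck.

**Assumption 2 (arena task).** The set $\mathcal A\subset\mathbb R^d$ is finite, contains the stay action $0$, satisfies $\mathcal A=-\mathcal A$, and generates a lattice of rank $d$. The arena $\Omega\subset\mathbb R^d$ is nonempty, bounded and open, and is star-shaped in the sense that $\theta\overline\Omega\subset\Omega$ for $0\le\theta<1$. The states are the lattice points of $L\Omega$. The data contain each transition $(s,a,s+a)$ between states once.

This covers convex rooms, T-mazes and radial-arm mazes. Positions define the transitions and are never shown to the network. The margin of a transition is $\mu(s,a)=z_{s+a}(s,a)-\max_{t\ne s+a}z_t(s,a)$.

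**Definition 2.1.** A *minimal predictive solution* is either

1. a minimizer of $R$ subject to $\mu\ge1$ on all transitions, in which case we put $\gamma=1$; or
2. a global minimizer of $-\sum_{(s,a)}\log\pi(s+a\mid s,a)+\lambda R$ with $0<\lambda<1/L$, in which case we put $\gamma=\log\frac1{\lambda L}$.

We divide all weights by $\sqrt\gamma$, so that the trained output is $\pi=\operatorname{softmax}(\gamma z)$. All limits are taken as $L\to\infty$ with $\Omega$ and $\mathcal A$ fixed, and with $\lambda L\to0$ in case 2.

### 2.2 Correct prediction makes the whole representation compact

The limit involves a code $x(p)$ for each position $p\in\Omega$, and a field $g_a(p)$ that records the contribution of action $a$ to the logit of $p$.

Let $\mathcal M$ be the set of families $(m_a)_{a\in\mathcal A}$ of vectors in $\mathbb R^d$ for which there are numbers $y_a$ with

$$y_a+m_a\cdot a\ \ge\ y_b+m_a\cdot b+1\qquad(a\ne b).\tag{1}$$

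These are the slopes that allow each action to select its own neighbour. Condition (1) is a margin form of cyclic monotonicity (Rockafellar, 1966). The set $\mathcal M$ is a polyhedron, and adding two of its inequalities gives

$$(m_a-m_b)\cdot(a-b)\ge2\qquad(a\neq b).\tag{2}$$

**Definition 2.2.** A family $g\in L^1(\Omega)^{\mathcal A}$ with $g_0=0$ is *admissible* if $(-\int g_a\nabla\varphi)_a\in\mathcal M$ for every smooth probability density $\varphi$ with compact support in $\Omega$. Put

$$\omega_g(p,q)=\max_{a,b}\big[(g_a-g_b)(q)-(g_a-g_b)(p)\big].$$

A pair $(x,g)$ with $x\in L^2(\Omega;\ell^2)$ is *feasible* if $g$ is admissible and $\|x(p)-x(q)\|^2\ge\omega_g(p,q)$ almost everywhere. Let $E_*$ be the infimum of $\mathbb E\|x(p)\|^2$ over feasible pairs. Here and below, $\mathbb E$ averages over independent uniform points of $\Omega$.

**Theorem 2.3.** *Under Assumptions 1 and 2, $0<E_*<\infty$, and minimal predictive solutions satisfy*

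$$R/(NL)\to E_*,\qquad \operatorname{avg}\|u_s-w_s\|^2=o(L).$$

*Every sequence of them has a subsequence along which, for some feasible pair $(x,g)$ attaining $E_*$:*

- *$\|u_s-u_t\|^2/L$, as a step function of $(s/L,t/L)$, converges in $L^1$ to $\|x(p)-x(q)\|^2$;*
- *the PCA eigenvalues of $(u_s/\sqrt L)_s$ converge in $\ell^1$ to those of $x$.*

*Consequently, for each $\varepsilon>0$ there is $k=k(\varepsilon,\Omega,\mathcal A)$ such that, once $L$ is large and $\lambda L$ is small, $k$ principal components explain a fraction at least $1-\varepsilon$ of the variance. This holds for the state codes and for $H$.*

The proof is in Appendix A. Although the network must distinguish all $N$ states, the variance that it spends on their individual identities becomes negligible. What remains is a function of position in the arena.

### 2.3 In symmetric arenas the representation is a distance map

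**Assumption 3.** The arena is convex, and one of the following holds. In each case we define vectors $m_a$ and the norm $\rho(\xi)=\max_a m_a\cdot\xi$.

- **Box moves.** $\mathcal A=\{-K,\dots,K\}^d$ with any fixed $K,d\ge1$, and $\Omega$ is invariant under each coordinate reflection. Put $m_a=2a$, so that $\rho(\xi)=2K\|\xi\|_1$.
- **Triangular lattice.** $\mathcal A=\{0,\pm b_1,\pm b_2,\pm b_3\}$ for unit vectors $b_i\in\mathbb R^2$ with sum zero, and $\Omega$ is invariant under the three reflections $b_i\mapsto-b_i$. Put $m_a=2a$, so that $\rho(\xi)=\sum_i|b_i\cdot\xi|$.
- **Square lattice.** $\mathcal A=\{0,\pm e_1,\pm e_2\}$, and $\Omega$ is invariant under both coordinate reflections. For $c\in[-1,1]$ put $m_a=2a+c\,(a_2,a_1)$, so that $\rho(\xi)=(1+\frac c2)|\xi_1+\xi_2|+(1-\frac c2)|\xi_1-\xi_2|$.

**Theorem 2.4.** *Under Assumptions 1–3, minimal predictive solutions satisfy*

$$\operatorname{avg}\Big|\,\|u_s-u_t\|^2-2\rho(t-s)\Big|=o(L).\tag{3}$$

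*Moreover, for all but $o(N^2)$ pairs $(s,t)$ and every action $a$,*

$$\gamma^{-1}\log\pi(t\mid s,a)=-\rho(t-s)+m_a\cdot(t-s)+o(L).\tag{4}$$

*On the square lattice both statements hold for some $c\in[-1,1]$, which may depend on the solution.*

The proof is in Appendix B. Typical values of $\rho(t-s)$ are of order $L$, so these formulas give the leading-order geometry. Only $O(N)$ of the $N^2$ pairs ever occur in a transition.

The action fields $g_a$ become linear, so they are action-consistent coordinates in the sense of Anonymous (2027). The two terms of (4) thus divide the work: the state code supplies distance and the action code supplies direction.

### 2.4 Motor noise extends the distance law to graphs of any shape

**Assumption 4 (noisy task).** Take any connected action-labelled graph with a stay transition at every state and an inverse for every transition. Let $f:\mathcal S\to\mathbb R^d$ be action-consistent, meaning that $f(s')-f(s)=\delta(a)$ on every transition $(s,a,s')$, and let every action label some transition. Suppose that $d\le2$, or more generally that the convex hull of $\delta(\mathcal A)$ is a sum of segments. Every action can be attempted in every state. Its outcome lies in the set $\mathcal N(s)$ of successors of $s$, with law

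$$q(t\mid s,a)\propto\exp\big(-\beta\|f(t)-f(s)-\delta(a)\|^2\big),\qquad t\in\mathcal N(s),$$

for a fixed $\beta>0$.

For this task put $m_a=2\beta\delta(a)$, $\rho_{st}=\max_am_a\cdot(f(t)-f(s))$ and $\rho_{\max}=\max_{s,t}\rho_{st}$.

**Theorem 2.5.** *Under Assumptions 1 and 4, there is a constant $C$, depending only on $\beta$, $D_a$ and $\max_a\|\delta(a)\|$, with the following property. Let $N\ge C$, $0<\lambda\le N^{-4}$ and $\kappa=\log(1/\lambda)+\rho_{\max}/\sqrt N$. Every global minimizer of $\sum_{s,a}\mathrm{KL}\big(q(\cdot\mid s,a)\,\|\,\pi(\cdot\mid s,a)\big)+\lambda R$ satisfies*

$$\operatorname{avg}\Big|\,\|u_s-u_t\|^2-2\rho_{st}\Big|\le C\big(\kappa+\sqrt{\kappa\rho_{\max}}\big)$$

*and, for every action $a$,*

$$\operatorname{avg}\Big|\log\pi(t\mid s,a)+\rho_{st}-m_a\cdot(f(t)-f(s))\Big|\le C\kappa .$$

The proof is in Appendix C. The weights are not rescaled here. Both errors are $o(\rho_{\max})$ whenever $\rho_{\max}/\log(1/\lambda)\to\infty$.

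## 3 Consequences

The proofs for this section are in Appendix D.

### 3.1 The spectrum follows an inverse-square law

**Corollary 3.1.** *Under Assumptions 1 and 2, take box moves and $\Omega=(-\frac12,\frac12)^d$. The PCA eigenvalues of the state codes, divided by $L$, converge in $\ell^1$ to*

$$\frac{4K}{\pi^2j^2},\qquad j=1,2,\dots,$$

*each with multiplicity $d$. The first $d$ components explain a fraction tending to $6/\pi^2$ of the variance. The participation ratio, the squared sum of the eigenvalues divided by the sum of their squares, tends to $5d/2$.*

For $d=1$ this is the two-layer case of the model of Ratzon & Barak (2025), with horizon $K$. At the optimum its state codes have limiting participation ratio $5/2$ for every fixed horizon, including $K=1$.

### 3.2 The tail of the one-step prediction supports planning

**Corollary 3.2.** *Under Assumptions 1–3, for a minimal predictive solution and all but $o(N^2)$ pairs of a start $s$ and a goal $t$, the action $\arg\max_a\pi(t\mid s,a)$ is the first step of a shortest path from $s$ to $t$.*

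For almost all of these pairs, the training target for $t$ is zero under every action. The rule is close to that of Stöckl et al. (2024), who compare action embeddings with the embedded displacement to the goal.

### 3.3 Compactness comes from the prediction requirement

Definition 2.1 differs from the source model in both its loss and its penalty. The next result shows that changing the loss alone already concentrates the variance.

**Proposition 3.3.** *Under Assumption 1, consider minimizers of the representation penalty $\|H\|_F^2+\|W_2\|_F^2$.*

1. *Among least-squares solutions of any deterministic task with equally frequent targets and $N>D_a$, the top principal component of $H$ explains at most $D_a/(N-D_a)$ of the variance.*
2. *Among networks with $\mu\ge1$ on an arena task, it explains a fraction bounded away from zero as $L\to\infty$.*

## 4 Discussion

We have shown that local prediction can determine a global geometry. A shared action must have the same additive effect at every state, and its small local effects accumulate into a field that spans the environment. This gives a quantitative form to the proposal of Anonymous (2027) that merging actions compresses a map. With one label per edge, a lookup table solves the task with $R=O(N)$. With shared labels the minimum is of order $NL$, and almost all of it is spent on position.

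The theory makes a testable prediction. In the settings of Theorem 2.4, squared neural dissimilarity grows linearly with distance. A linear code for position would give quadratic growth, and orthogonal place codes would give a constant.

The results have several limits.

- The hidden layer is linear. A ReLU layer can assign a unit to each state–action pair at cost $O(N)$ and so avoid the mechanism.
- We describe optima, and prove nothing about training time. The deterministic theorems give no rate in $L$.
- Closed forms require Assumption 3 or 4. The deterministic six-move cubic grid, for example, is covered only by Theorem 2.3.
- Corollary 3.2 concerns the first action for most pairs, and does not cover entire greedy trajectories.
- The distance in Theorem 2.5 is measured in task coordinates and passes through walls.

# Appendix

We use two standard facts.

**(F1)** Under Assumption 1, every $N\times(N+D_a)$ matrix $W$ factors as $W_2W_1$, and the least possible $R$ is the nuclear norm $\|W\|_*$ (Srebro et al., 2004). This norm is at most the sum of the Euclidean norms of the columns, and equals the trace for a Gram matrix.

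**(F2)** For real functions $F_j$, the sum $\sum_j|F_j(p)-F_j(q)|$ is a squared Hilbert distance (Schoenberg, 1938). Indeed, send $p$ to the functions $\mathbf 1_{(-\infty,F_j(p)]}-\mathbf 1_{(-\infty,0]}\in L^2(\mathbb R)$.

For any network, put $U(s,t)=z_t(s,0)$ and $G_a(t)=\langle w_t,v_a-v_0\rangle$. Then $z_t(s,a)=U(s,t)+G_a(t)$, and

$$D(s,t):=\langle u_s-u_t,w_s-w_t\rangle=U(s,s)-U(s,t)+U(t,t)-U(t,s).\tag{5}$$

## A Proofs for the continuum limit

We match an upper and a lower bound, as in Γ-convergence (Braides, 2002). After a linear change of coordinates, the lattice is $\mathbb Z^d$. Since $\theta^d|\overline\Omega|\le|\Omega|$ for all $\theta<1$, the boundary of $\Omega$ has measure zero. Hence $N\sim|\Omega|L^d$, and only $o(N)$ states lie within bounded distance of the boundary.

### A.1 State-specific variance is never optimal

**Lemma A.1.** *Let $g$ be admissible, $x\in L^2(\Omega;\ell^2)$ and $0\le n\in L^1(\Omega)$. Suppose that, almost everywhere,*

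$$\|x(p)-x(q)\|^2+n(p)+n(q)\ge\omega_g(p,q).\tag{6}$$

*Then $E_*\le\mathbb E\|x\|^2+\mathbb En$, with strict inequality unless $n=0$ almost everywhere.*

*Proof.* Work in $\bigoplus_{j\in\mathbb Z}L^2(\mathbb R^{\mathcal A})$. If $2^j\le n(p)<2^{j+1}$, let $\iota(p)$ be the indicator of the cube $g(p)+[0,2^j]^{\mathcal A}$ in summand $j$, normalized to length one. Put $x'(p)=\sqrt{n(p)}\,\iota(p)$, and $x'(p)=0$ where $n(p)=0$.

If $x'(p)\perp x'(q)$, their squared distance is $n(p)+n(q)$. Otherwise they lie in the same summand $j$, and $\langle\iota(p),\iota(q)\rangle\le1-2^{-j}\|g(p)-g(q)\|_\infty$. In that case

$$\|x'(p)-x'(q)\|^2\ge2\sqrt{n(p)n(q)}\,\big(1-\langle\iota(p),\iota(q)\rangle\big)\ge2\|g(p)-g(q)\|_\infty\ge\omega_g(p,q).$$

So $x\oplus(x'-\mathbb Ex')$ is feasible with $g$. Its cost is $\mathbb E\|x\|^2+\mathbb En-\|\mathbb Ex'\|^2$. The functions $x'(p)$ are nonnegative, so their mean vanishes only if $n=0$ almost everywhere. ∎

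The fields $g_a(p)=2a\cdot p$ are admissible, with $y_a=-\|a\|^2$ in (1). Taking $x=0$ and a large constant $n$ shows that $E_*<\infty$.

For any feasible pair and $a\ne0$,
$$2\mathbb E\|x\|^2\ge\mathbb E\omega_g\ge\mathbb E|g_a-\mathbb Eg_a|.$$
By (2), $-\int(g_a-\mathbb Eg_a)\,a\cdot\nabla\varphi\ge2$ for a fixed test density $\varphi$. The right side of the display is therefore bounded below, and $E_*>0$.

### A.2 From a feasible pair to a network

**Lemma A.2.** *For every $\varepsilon>0$ and all large $L$, there is a network with $\mu\ge1$ and $R\le(E_*+\varepsilon)NL$. In it, the correct logit exceeds the logit of every $t\notin s+\mathcal A$ by at least $M=1+\log N$.*

*Proof.* Take a feasible pair of cost less than $E_*+\varepsilon/2$. The convex set $\mathcal M$ is invariant under $m_a\mapsto-m_{-a}$, with $y_a\mapsto y_{-a}$. So $\hat g_a=(g_a-g_{-a})/2$ is admissible, and for all $a$,

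$$\tfrac12\|x(p)-x(q)\|^2\ge\hat g_a(q)-\hat g_a(p).\tag{7}$$

Choose $\theta<1$ and a smooth probability density $\psi$ with compact support such that $\theta\overline\Omega+\operatorname{supp}\psi\subset\Omega$. Define

$$\tilde g(p)=\theta^{-2}\!\int\hat g(\theta p+\xi)\psi(\xi)\,d\xi,\qquad\tilde x(p)=\theta^{-1}x(\theta p+\cdot)\in L^2(\psi\,d\xi;\ell^2).$$

On a neighbourhood of $\overline\Omega$, $\tilde g$ is smooth and $\tilde x$ is continuous. They satisfy (7) for all $p,q\in\overline\Omega$. Also $\nabla\tilde g\in\theta^{-1}\mathcal M$, and $\mathbb E\|\tilde x\|^2\le\theta^{-d-2}\mathbb E\|x\|^2$. Fix $\theta$ so that this last quantity is less than $E_*+\varepsilon/2$.

For each state $s$, choose numbers $y_b(s)$ with $y_0(s)=0$ that satisfy (1) for $m_a=\nabla\tilde g_a(s/L)$, with $\theta^{-1}$ in place of $1$. They are uniformly bounded, because $-m_b\cdot b\le y_b\le0$. Write $\tilde x_s=\tilde x(s/L)$, and set

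$$G_a(t)=L\tilde g_a(t/L),\qquad U(s,t)=\begin{cases}M+y_b(s),&t=s+b,\ b\in\mathcal A,\\[2pt]-\frac L2\|\tilde x_s-\tilde x_t\|^2,&\text{otherwise.}\end{cases}$$

By Taylor expansion, the correct state beats every other state of $s+\mathcal A$ by at least $\theta^{-1}-O(1/L)\ge1$. In particular, its logit is at least $z_s(s,a)=M+G_a(s)$. By (7), every remaining logit is at most $G_a(s)$.

To bound $R$, add $\frac L2\|\tilde x_s\|^2$ to $U(s,\cdot)$, which changes no logit difference. Then move the term $-\frac L2\|\tilde x_t\|^2$ into every action column. The matrix $W$ is now a sum of three parts:

- the Gram matrix $L\langle\tilde x_s,\tilde x_t\rangle$, of trace $NL(\mathbb E\|\tilde x\|^2+o(1))$;
- at most $ND_a$ local corrections, each $o(L)$ by uniform continuity of $\tilde x$;
- $D_a$ action columns, each of norm $O(L\sqrt N)$.

The bound follows from (F1). ∎

Let $\zeta_s$ be the largest value of $(1-\mu(s,a))_+$ over the transitions from $s$.

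**Lemma A.3.** *Minimal predictive solutions satisfy $\limsup R/(NL)\le E_*$ and $\operatorname{avg}\zeta_s\to0$. Their mean cross-entropy is $O(\log N)$.*

*Proof.* In case 1 this follows directly from Lemma A.2.

In case 2, multiply the logits of Lemma A.2 by $\gamma$. Each transition then has loss at most $(D_a+1)e^{-\gamma}$, and $e^{-\gamma}=\lambda L$. Writing $\mathcal L(s,a)$ for the losses of the minimizer, we obtain

$$\sum\mathcal L+\lambda\gamma R\le\lambda\gamma NL\big(E_*+\varepsilon+O(1/\gamma)\big).$$

This bounds $R$ and shows that the mean loss is $O(\gamma e^{-\gamma})$. Since $e^{-\gamma\mu}\le e^{\mathcal L}-1\le\mathcal Le^{\mathcal L}$,

$$\gamma(1-\mu)_+\le\log(1+e^{\gamma}e^{-\gamma\mu})\le\mathcal L+\log(1+e^\gamma\mathcal L).$$

By Jensen's inequality, the mean of the right side is $O(\log\gamma)=o(\gamma)$. ∎

### A.3 From networks to admissible fields

Call $s$ *interior* if $s+\mathcal A\subset\mathcal S$. For such $s$, put $y_b(s)=U(s,s+b)-U(s,s)$ and $\Delta_bG_a(s)=G_a(s+b)-G_a(s)$. The margins give

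$$y_a+\Delta_aG_a\ge y_b+\Delta_bG_a+1-\zeta_s\qquad(a\ne b).\tag{8}$$

Taking one action to be stay gives $-\Delta_aG_a-\zeta_s\le y_a\le\zeta_s$. Hence, for all $a,b$,

$$\Delta_aG_a\ge-2\zeta_s,\qquad\Delta_bG_a\le\Delta_aG_a+\Delta_bG_b+3\zeta_s.\tag{9}$$

Comparing the correct state with an arbitrary state $t$ gives

$$U(s,s)-U(s,t)\ge G_a(t)-G_a(s+a)-2\zeta_s\ge G_a(t)-G_a(s)-\alpha_s,\tag{10}$$

where $\alpha_s=\max_a|\Delta_aG_a(s)|+2\zeta_s$. Note that $|y_a(s)|\le\alpha_s$.

From now on, we identify a function of $s$ with the step function of $p$ obtained by putting $s=\lfloor Lp\rfloor$, extended by zero.

**Lemma A.4.** *For minimal predictive solutions, $\alpha$ is bounded in $L^1_{\rm loc}(\Omega)$. There are constants $c_a$, depending on the solution, such that $g_a^L=(G_a-c_a)/L$ converges along a subsequence in $L^1_{\rm loc}(\Omega)$ to an admissible $g$.*

*Proof.* Let $\mathcal S^\circ=\{t:t+\mathcal A+\mathcal A\subset\mathcal S\}$. For $t,t'\in\mathcal S^\circ$ and $s=t'-a$, equations (5) and (10) give

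$$G_a(t)-G_a(t')\le D(s,t)+2\zeta_s+2\zeta_t.$$

Also $\sum_{s,t}|D(s,t)|\le2NR=O(N^2L)$. Let $c_a$ be the mean of $G_a$ on $\mathcal S^\circ$. Summing positive parts gives $\sum_{\mathcal S^\circ}|G_a-c_a|=O(NL)$.

For a test density $\varphi$, summation by parts gives

$$\sum_s\varphi(s/L)\,\Delta_bG_a(s)=\sum_t\big[\varphi((t-b)/L)-\varphi(t/L)\big](G_a(t)-c_a)=O(N).\tag{11}$$

With the first inequality of (9), this yields $\sum\varphi|\Delta_aG_a|=O(N)$, which bounds $\alpha$. The second inequality then bounds $\sum\varphi(\Delta_bG_a)_+$, and (11) gives $\sum\varphi|\Delta_bG_a|=O(N)$.

Each unit vector is a sum of actions, so the same estimate holds for coordinate differences on compact sets. Thus $g^L$ is locally bounded in $BV$, and a subsequence converges in $L^1_{\rm loc}$. The limit $g$ is in $L^1(\Omega)$ by Fatou's lemma.

Finally, average (8) with weights proportional to $\varphi(s/L)$. By (11), the average of $\Delta_bG_a$ tends to $-\int g_a\,b\cdot\nabla\varphi$. The averages of $y_b$ are bounded, and that of $\zeta$ tends to zero. Any limit point therefore satisfies (1). ∎

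### A.4 Proof of Theorem 2.3

Put $x_s^\pm=(u_s\pm w_s)/(2\sqrt L)$. Then

$$\operatorname{avg}\big(\|x_s^+\|^2+\|x_s^-\|^2\big)\le\frac R{NL}.\tag{12}$$

For interior $s,t$, equations (5) and (10) give

$$\|x^+_s-x^+_t\|^2\ge\frac{D(s,t)}L\ge\omega_{g^L}(s/L,t/L)-\frac{\alpha_s+\alpha_t}L.\tag{13}$$

*The weak limit.* Give $\mathbb R^d$ the measure $dp/|\Omega|$. Let $\Gamma^L$ be the positive operator with kernel $\langle x^+(p),x^+(q)\rangle$, and let $\nu^L$ be the measure with density $\|x^+\|^2$. The trace of $\Gamma^L$ equals the mass of $\nu^L$, and is bounded by (12).

Pass to a subsequence on which Lemma A.4 holds, $\Gamma^L\to\Gamma$ in the weak operator topology, and $\nu^L\to\nu$ weakly. The trace is weakly lower semicontinuous on positive operators. So $\Gamma$ is positive and of trace class, and its kernel is $\langle x(p),x(q)\rangle$ for some $x\in L^2(\Omega;\ell^2)$.

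Applying the same semicontinuity to $\sqrt\varphi\,\Gamma^L\sqrt\varphi$, for continuous $\varphi\ge0$, shows that $\nu$ dominates the measure with density $\|x\|^2$. Let $n\ge0$ be the density of the absolutely continuous part of their difference.

Integrate (13) against $\varphi(p)\psi(q)$, for test functions that are probability densities for $dp/|\Omega|$. In the limit,

$$\int\varphi\,d\nu+\int\psi\,d\nu-2\langle\varphi,\Gamma\psi\rangle\ge\mathbb E\big[\varphi(p)\psi(q)\,\omega_g(p,q)\big].$$

Let $\varphi$ and $\psi$ concentrate at points. Lebesgue differentiation gives (6).

*No variance is lost.* By Lemmas A.1 and A.3 and (12),

$$E_*\le\mathbb E\|x\|^2+\mathbb En\le\nu(\mathbb R^d)=\lim\operatorname{avg}\|x_s^+\|^2\le\liminf\frac R{NL}\le\limsup\frac R{NL}\le E_*.$$

All of these are equalities. By Lemma A.1, $n=0$. So $(x,g)$ is feasible and attains $E_*$, which forces $\mathbb Ex=0$. Moreover $\operatorname{avg}\|x_s^-\|^2\to0$ and $\operatorname{tr}\Gamma^L\to\operatorname{tr}\Gamma$. Since every sequence has such a subsequence, the first two limits in the theorem hold along the full sequence.

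*Convergence of the geometry.* Split the operators into blocks along the first $j$ eigenvectors of $\Gamma$. The leading block of $\Gamma^L$ converges, since it is finite-dimensional. The trace of the other diagonal block tends to the sum of the remaining eigenvalues of $\Gamma$. By positivity, each off-diagonal block has trace norm at most the geometric mean of the two diagonal traces. Letting $j\to\infty$ gives $\Gamma^L\to\Gamma$ in trace norm.

We have $u_s/\sqrt L=x_s^++x_s^-$, and the mean of $x^+$ tends to zero in norm. So the centred Gram operator of $u/\sqrt L$ also converges to $\Gamma$ in trace norm. This gives convergence of the eigenvalues in $\ell^1$, and of the kernel and its diagonal in $L^1$.

*The uniform bound.* If no $k$ worked for the state codes, there would be a sequence of solutions whose $j$th member leaves a fraction at least $\varepsilon$ of its variance beyond component $j$. This contradicts subsequential $\ell^1$ convergence to a spectrum of total mass $E_*>0$.

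For $H$, project out these $k$ directions and all the $v_a$. Each state occurs in between $1$ and $D_a$ samples, one of which is stay. The residual fraction of the variance is therefore at most $D_a^2\varepsilon$. ∎

## B Proofs for symmetric arenas

We return to the coordinates of Assumption 3. For a cone $C$, let $\chi_C(q)$ be the probability that $q-p\in C$, with $p$ uniform in $\Omega$. Derivatives are taken in the sense of distributions.

**Lemma B.1.** *Let $C$ be a closed convex cone with nonempty interior that contains no line, and let $0\neq e\in C$. Suppose that the reflection $r$ along $e$ preserves the convex arena $\Omega$. If $F\in L^1(\Omega)$ and $\partial_eF\ge0$, then $\mathbb E[F(\chi_C-\chi_{rC})]\ge0$, with equality only if $\partial_eF=0$.*

*Proof.* Since $\chi_{rC}(q)=\chi_C(rq)$, the expectation equals

$$\mathbb E\big[\mathbf 1_{e\cdot q>0}\,(F(q)-F(rq))\,(\chi_C(q)-\chi_C(rq))\big].$$

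If $e\cdot q>0$, then $q-rq$ is a positive multiple of $e$. The first difference is thus nonnegative almost everywhere, and $rq-C\subset q-C$. As $-e\notin C$, the points of $q-C$ near $q$ lie outside $rq-C$. The second difference is therefore strictly positive.

In the case of equality, $F$ is monotone and even on almost every chord parallel to $e$, and so is constant on it. ∎

### B.1 Solving the limit problem

We show that every minimizer has $g_a(p)=m_a\cdot p+\text{const}$ and $\|x(p)-x(q)\|^2=2\rho(q-p)$.

Let $g^0_a(p)=2a\cdot p$. It is admissible because distinct actions are at distance at least one. In all three cases $\omega_{g^0}$ has the form in (F2). Centring the corresponding embedding gives $E_*\le\frac12\mathbb E\omega_{g^0}$.

For each vertex $a$ of the convex hull of $\mathcal A$, let $C_a=\{\xi:a\cdot\xi\ge b\cdot\xi\text{ for all }b\}$ and $\chi_a=\chi_{C_a}$. These cones tile $\mathbb R^d$, and $C_{-a}=-C_a$. Summing over vertices, define the linear functional

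$$\Lambda(g)=\tfrac12\sum_a\mathbb E\Big[\mathbf 1_{q-p\in C_a}\big((g_a-g_{-a})(q)-(g_a-g_{-a})(p)\big)\Big]=\sum_a\mathbb E\big[g_a(\chi_a-\chi_{-a})\big].$$

Then $\Lambda(g^0)=\frac12\mathbb E\omega_{g^0}$. For a minimizer $(x,g)$, put $\eta=g-g^0$. We have

$$E_*\ge\tfrac12\mathbb E\|x(p)-x(q)\|^2\ge\tfrac12\mathbb E\omega_g\ge\Lambda(g)\ge E_*+\Lambda(\eta).\tag{14}$$

In each case below, we write $\Lambda(\eta)$ as a sum of terms to which Lemma B.1 applies. All these terms must then vanish, and (14) holds with equality throughout. This has two consequences. First, $\|x(p)-x(q)\|^2=\omega_g(p,q)$ almost everywhere. Second, for almost every pair with $q-p\in C_a$, the action $a$ maximizes $g_b(q)-g_b(p)$ over $b$. Hence, for every vertex $a$,

$$\partial_\xi(g_a-g_b)\ge0\qquad(\xi\in C_a,\ b\in\mathcal A).\tag{15}$$

It then remains to identify $g$.

**Box moves.** Index the vertices $K\sigma$ by $\sigma\in\{\pm1\}^d$. Their cones are the orthants. Let $r_i$ flip coordinate $i$, and put $\tau_i=r_1\cdots r_{i-1}$. Telescoping from $\sigma$ to $-\sigma$, and pairing $\sigma$ with $r_i\sigma$, gives

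$$\Lambda(\eta)=\sum_i\ \sum_{\sigma:\,\sigma_i=1}\mathbb E\big[(\eta_\sigma-\eta_{r_i\sigma})(\chi_{\tau_i\sigma}-\chi_{r_i\tau_i\sigma})\big].$$

By (2), $\partial_i\eta_b$ is nondecreasing in $b_i$. So Lemma B.1 applies with $e=e_i$, and equality gives $\partial_i(\eta_\sigma-\eta_{r_i\sigma})=0$.

For $j\ne i$, the direction $\sigma_je_j$ lies in the orthants of both $\sigma$ and $r_i\sigma$. So (15) gives $\partial_j(\eta_\sigma-\eta_{r_i\sigma})=0$ as well. All the vertex fields $\eta_\sigma$ therefore have one common gradient $(T_1,\dots,T_d)$.

Again by (15), $\partial_i\eta_b\le T_i$ when $b_i=K$, and $\partial_i\eta_b\ge T_i$ when $b_i=-K$. Monotonicity in $b_i$ forces $\partial_i\eta_b=T_i$ for every $b$. Since $\eta_0=0$, every $\eta_b$ is constant.

**Square and triangular lattices.** List the unit moves counterclockwise as $a^1,\dots,a^J$, with $J=4$ or $6$. We have

$$\Lambda(\eta)=\tfrac12\sum_a\mathbb E\big[(\eta_a-\eta_{-a})(\chi_a-\chi_{-a})\big].$$

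By (2), $\partial_a\eta_a\ge0$ for each move $a$, so $\partial_a(\eta_a-\eta_{-a})\ge0$. The reflection along $a$ maps $C_a$ to $C_{-a}$. So Lemma B.1 applies with $e=a$, and equality gives $\partial_a\eta_a=0$.

Thus $\nabla\eta_{a^j}=c_j(a^j)^\perp$, where $\perp$ is a counterclockwise quarter turn and $c_j$ is a distribution with $\partial_{a^j}c_j=0$. The direction $a^j+a^{j+1}$ lies in both adjacent cones, so (15) gives $c_j+c_{j+1}=0$. Hence $c=c_1$ has zero derivative in two independent directions, and is constant.

Now (2), applied to adjacent moves, reads

$$\|a^j-a^{j+1}\|^2-c_j\sin(2\pi/J)\ge1.$$

For $J=6$ all $c_j\le0$, so $c=0$. For $J=4$ all $c_j\le1$, so $|c|\le1$. In both cases the gradients of $g$ are the stated vectors $m_a$. ∎

### B.2 Proof of Theorem 2.4

It suffices to argue along the subsequences of Section A.4, since the range of $c$ is compact. Equation (3) follows from Theorem 2.3 and Section B.1.

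The following statements hold for all but $o(N^2)$ pairs. By Lemma A.4, $\alpha_s$ and $\alpha_t$ are $o(L)$, and

$$G_a(t)-G_a(s)=m_a\cdot(t-s)+o(L).$$

So (10) shows that $U(s,s)-U(s,t)$ and $U(t,t)-U(t,s)$ are each at least $\rho(t-s)-o(L)$. Their sum is $D(s,t)$, which equals $2\rho(t-s)+o(L)$ by (3) and $\operatorname{avg}\|u_s-w_s\|^2=o(L)$. Each of them is therefore $\rho(t-s)+o(L)$.

Since $|y_a+\Delta_aG_a|\le2\alpha_s$, we obtain

$$z_t(s,a)-z_{s+a}(s,a)=-\rho(t-s)+m_a\cdot(t-s)+o(L).$$

Finally, $\log\pi(t\mid s,a)$ is $\gamma$ times this difference, minus the cross-entropy of the transition. By Lemma A.3, that loss is $o(L)$ for all but $o(N)$ states. This proves (4). ∎

## C Proof of Theorem 2.5

The set $\delta(\mathcal A)$ is centrally symmetric, and every centrally symmetric polygon is a sum of segments. So $\rho_{st}$ has the form in (F2). Choose centred vectors $x_s$ with $\|x_s-x_t\|^2=2\rho_{st}$. Then $\operatorname{avg}\|x_s\|^2=\bar\rho:=\operatorname{avg}\rho_{st}$, and $\|x_s\|^2\le2\rho_{\max}$.

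*A competitor.* Fix a state $s_0$, put $M=\log(N/\lambda)$, and set

$$G_a(t)=m_a\cdot(f(t)-f(s_0)),\qquad U(s,t)=\begin{cases}M-\beta\|f(t)-f(s)\|^2,&t\in\mathcal N(s),\\-\rho_{st},&\text{otherwise.}\end{cases}$$

Conditioned on $\mathcal N(s)$, the output is exactly $q$. Every other logit is at least $M$ below $z_s(s,a)$. Each divergence is therefore at most $Ne^{-M}=\lambda$.

Decompose $W$ as in Lemma A.2. The three parts cost $N\bar\rho$, $O(NM)$ and $O(\sqrt N\rho_{\max})$. Every minimizer thus satisfies

$$\sum\mathrm{KL}+\lambda R\le\lambda N(\bar\rho+C\kappa).\tag{16}$$

*The action fields of a minimizer.* Since $\rho_{\max}\le CN$ and $\lambda\le N^{-4}$, the right side of (16) is $O(N^{-2})$. By Pinsker's inequality, $|\pi-q|=O(1/N)$ in every entry. As $q$ is bounded below on $\mathcal N(s)$, the log-odds within $\mathcal N(s)$ are correct up to $O(1/N)$.

Comparing action $a$ with stay gives, on every edge,

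$$G_a(t)-G_a(s)=m_a\cdot(f(t)-f(s))+O(1/N).$$

Summing along a path gives the same identity for all $s,t$, with error $O(1)$.

*The state codes.* The probability $\pi(s\mid s,a)$ is bounded below. Put $B(s,t)=U(s,s)-U(s,t)-\rho_{st}$. Then

$$\log\pi(t\mid s,a)=-B(s,t)-\rho_{st}+m_a\cdot(f(t)-f(s))+O(1).\tag{17}$$

The left side is nonpositive. Choosing the action that attains $\rho_{st}$ gives $B\ge-C$.

Now put $x_s^\pm=(u_s\pm w_s)/2$. By (5),

$$\|x_s^+-x_t^+\|^2=\|x_s^--x_t^-\|^2+2\rho_{st}+B(s,t)+B(t,s).\tag{18}$$

By (16),

$$\operatorname{avg}\big(\|x_s^+-x_t^+\|^2+\|x_s^--x_t^-\|^2\big)\le2R/N\le2\bar\rho+C\kappa.$$

Together with $B\ge-C$, these relations give $\operatorname{avg}|B|\le C\kappa$ and $\operatorname{avg}\|x_s^--x_t^-\|^2\le C\kappa$. The second claim of the theorem now follows from (17). The first follows from (18), the identity $u=x^++x^-$, and the Cauchy–Schwarz inequality. ∎

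## D Proofs of the consequences

*Proof of Corollary 3.1.* The limiting squared distance is $4K\sum_i|p_i-q_i|$. On a unit interval, the doubly centred kernel $-\frac12|p-q|$ is the Neumann Green's function of $-d^2/dp^2$. Its eigenfunctions are $\cos(\pi j(p+\frac12))$, with eigenvalues $(\pi j)^{-2}$. The $d$ coordinates act on mutually orthogonal spaces of mean-zero functions. The claims follow from Theorem 2.3 and the sums $\sum j^{-2}=\pi^2/6$ and $\sum j^{-4}=\pi^4/90$. ∎

*Proof of Corollary 3.2.* In all three cases, and for every $c\in[-1,1]$, the vertex $a$ is the unique maximizer of $m_b\cdot\xi$ when $\xi$ is in the interior of $C_a$. By (4), for all but $o(N^2)$ pairs the rule selects the vertex whose cone contains $\xi=t-s$.

On the full lattice, this move lowers the number of remaining steps by one:

- For box moves, that number is $\lceil\|\xi\|_\infty/K\rceil$, and for almost all pairs every $|\xi_i|\ge K$.
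- On the two planar lattices, it is $i+j$, where $\xi=ia+ja'$ for a move $a'$ adjacent to $a$ and integers $i>j\ge0$.

Interleave the remaining steps evenly by type. The resulting path stays within bounded distance of the segment $[s,t]$. By convexity it lies in the arena, unless $s$ or $t$ is among the $o(N)$ states near the boundary. ∎

*Proof of Proposition 3.3.* For part 1, let $X$ and $Y$ be the input and target matrices, and let each state be a target $n$ times. By Theorem 3.5 of Braun et al. (2025), the nonzero eigenvalues of $HH^\top$ are the singular values $\sigma_j$ of $Z=YX^+X$. We have $\sigma_1^2\le n$.

The row space of $X$ contains the state indicators. Projecting the rows of $Y$ onto these alone gives $Nn$ columns, each a probability vector on at most $D_a$ states. So $\|Z\|_F^2\ge Nn/D_a$, and

$$\sum_j\sigma_j\ge\|Z\|_F^2/\sigma_1\ge N\sigma_1/D_a.$$

Centring lowers the trace by at most $\sigma_1$ and does not raise the top eigenvalue. This proves part 1.

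For part 2, the least penalty that realizes the logits $WX$ is $2\|WX\|_*$. In the network of Lemma A.2, each state column is repeated at most $D_a$ times in $WX$, and each action column at most $N$ times. So $\|WX\|_*=O(NL)$. A minimizer therefore has $\|W_2\|_F^2=O(NL)$, and the total variance of its $H$ is $O(L)$.

For $a\ne0$, the margins force $G_a$ to rise by at least $2$ along every transition labelled $a$. Since $\Omega$ contains a ball,
$$\|W_2(v_a-v_0)\|^2=\sum_tG_a(t)^2\ge c'NL^2$$
for some $c'>0$. So $\|v_a-v_0\|^2$ is at least of order $L$. Almost every state contributes two samples that differ by $v_a-v_0$. The variance of $H$ in this direction is therefore also at least of order $L$. ∎
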